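# Sequential Feature Recovery without Depth: The Exact Learning Curve of a Two-Layer Network on a Hierarchical Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wortsman Zurich et al. (2026) derive scaling laws for a weighted sum of squares of random degree-$q$ polynomials in $d$ variables. Their layer-wise spectral method recovers these features one by one, starting from about $d^q$ samples, whereas kernels need $d^{2q}$. We ask what is learned by a network that has feature learning but no depth, so that none of its neurons can represent a feature. We solve this problem for an infinitely wide two-layer network with a polynomial activation of degree $2q$, at the equilibrium of noisy gradient descent. In the window $d^{2q-1}\ll n\ll d^{2q}$, the network computes the teacher with its weights soft-thresholded at an explicit level. This gives feature-wise transitions and a scaling law with exact constants, whose exponent at fixed output scale is twice that of the spectral method. It also gives an exact trade-off between the sample size and the entropy of the neurons. Below the window, no choice of hyperparameters learns.

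## 1 Introduction

What does a cascade of learning transitions reveal about the learner that produced it? In most solvable models, each transition occurs when some neuron aligns with a hidden direction (Ren et al., 2025; Defilippis et al., 2025, 2026). Wortsman Zurich et al. (2026) extend this picture to hidden features that are random polynomials of degree $q\ge2$, which their algorithm stores in an intermediate layer. Their shallow baseline is a kernel method. A kernel lacks both depth and feature learning, so the comparison does not say which of the two produces the cascade.

This paper studies the missing case, a two-layer network with trained neurons. Such a neuron is a function of one projection $w\cdot x$, and a random polynomial has vanishing correlation with every such function. The neurons therefore cannot align with a feature. We show that the network nevertheless learns the terms of the teacher one at a time, polynomially earlier than any kernel, and we compute its learning curve.

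The mechanism is that each hidden feature defines a Gaussian random field on the sphere of neuron weights. Moving a few neurons to large values of this field adds the square of the feature to the output, at an entropy cost *linear* in its coefficient. The other neurons memorize the residual, at a cost *quadratic* in the residual. The network thus solves a Lasso problem in a dictionary that it was never given. The main difficulty is to show that no other distribution of neurons does better. We do this with a sharp free-energy bound that holds up to the point where the neurons start to condense.

Our **main contributions** are the following.

- We identify the learned function in $L^2$, for arbitrary feature strengths, allowing label noise and exact interpolation (Theorem 3.1).
- We compute the entropy of the trained network. For interpolating networks with a given test error, the product of entropy and sample size is asymptotically constant across the window.
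- We obtain the recovery thresholds and the scaling law, including their constants (Corollary 3.2).
- We show that the lower end of the window is optimal at the level of exponents (Theorem 3.3).

## 2 Setting

We use the teacher of Wortsman Zurich et al. (2026) with identity readout. Fix $q\ge2$ and let $D=\binom{d+q-1}{q}$. Write $\mathrm{he}_j$ for the normalized Hermite polynomials and $\mathrm{He}_q(x)$ for the normalized Hermite tensor, whose leading term is $x^{\otimes q}/\sqrt{q!}$.

- **First layer.** The features are $h_k(x)=\langle A_k,\mathrm{He}_q(x)\rangle$ for $k\le d_1$. The $A_k$ are independent $\mathcal N(0,I_D/D)$ vectors in the space of symmetric tensors. We use the variance $1/D$ in place of $d^{-q}$ so that the features have unit variance.
- **Second layer.** For $v\in\mathbb R^{d_1}$ put $f_v=\sum_k v_k(h_k^2-1)/\sqrt2$. The target is $f_\star=f_\lambda$ with $\lambda_k=z_ka_k$. The $z_k$ are independent uniform signs, and the strengths $a_k>0$ are deterministic with $\sum_k a_k^2=1$. The *power-law teacher* has $a_k=Z_\gamma k^{-\gamma}$ and $d_1=\lfloor d^\varepsilon\rfloor$, where $\gamma,\varepsilon>0$.
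- **Data.** We observe $n$ independent pairs $x_\mu\sim\mathcal N(0,I_d)$ and $y_\mu=f_\star(x_\mu)+\varsigma\zeta_\mu$, with $\zeta_\mu\sim\mathcal N(0,1)$ and $0\le\varsigma\le1$. The original model has $\varsigma=0$.

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms, and $\|\cdot\|_{L^2}$ for the Gaussian $L^2$ norm. The error of a predictor is $\mathrm{MSE}=\|\hat f-f_\star\|_{L^2}^2$. "With high probability" (w.h.p.) refers to the teacher and the data as $d\to\infty$.

### 2.1 The two-layer learner

Let $\sigma$ be $\mathrm{he}_{2q}$ plus any polynomial of lower degree. Half of the neurons have a positive output weight and half have a negative one. At infinite width the network is described by two probability measures $\nu_\pm$ on the unit sphere $\mathbb S^{d-1}$:
$$f(x)=R\int\sigma(w\cdot x)\,d(\nu_+-\nu_-)(w).$$
Here $R>0$ is the output scale. Let $\tau$ be the uniform measure on the sphere, and call $\mathrm{Ent}=\mathrm{KL}(\nu_+\|\tau)+\mathrm{KL}(\nu_-\|\tau)$ the entropy of the network.

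**Definition 2.1.** At temperature $T>0$, the trained network $\hat f$ is given by the pair $(\nu_+,\nu_-)$ that minimizes
$$\frac1{2n}\sum_{\mu=1}^n\big(y_\mu-f(x_\mu)\big)^2+T\,\mathrm{Ent}.\tag{2.1}$$
At $T=0$, it is the interpolating network of least entropy, provided that one of finite entropy exists.

The functional (2.1) is the free energy of mean-field Langevin dynamics, the infinite-width limit of noisy gradient descent (Mei et al., 2018; Nitanda et al., 2022; Chizat, 2022). Its minimizer exists by compactness and is unique by strict convexity. Our results involve the quantities
$$N=\frac{d(d+2)\cdots(d+4q-2)}{(2q)!}\sim\frac{d^{2q}}{(2q)!},\qquad \kappa=1+\frac{nT}{2R^2},\qquad \theta=\frac{\kappa R\sqrt{2N}}{n}.\tag{2.2}$$

### 2.2 Two ways to spend entropy

The following heuristic explains (2.2). To the $k$-th feature associate the field
$$\xi_k(w)=\sqrt D\,\langle A_k,w^{\otimes q}\rangle .$$
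These are independent Gaussian fields on the sphere, with covariance $(w\cdot w')^q$.

**Condensation.** Reweighting $\tau$ by $\cosh(b\,\xi_k)$, with $1\ll b^2\ll d$, costs entropy $b^2/2$. It adds $Rb^2/\sqrt{2N}$ to the coefficient of $(h_k^2-1)/\sqrt2$ in the output. Producing $f_v$ should therefore cost $\sqrt{N/2}\,|v|_1/R$.

**Memorization.** For $n\ll N$, the top-degree parts of the functions $w\mapsto\sigma(w\cdot x_\mu)$ are almost orthonormal. Reweighting $\nu_\pm$ along them with coefficients $\pm r_\mu$ costs entropy $|r|^2$. It moves the $\mu$-th training output by $2Rr_\mu$ and hardly changes the output at a test point.

After optimizing over $r$, the objective (2.1) divided by $T$ becomes
$$\frac{n}{4\kappa R^2}\big(|\lambda-v|^2+\varsigma^2\big)+\frac{\sqrt{N/2}}{R}\,|v|_1 .$$
Its minimizer is the soft-thresholded vector $\lambda^\theta$, with entries $\lambda^\theta_k=z_k(a_k-\theta)_+$. Section 3 makes this prediction rigorous.

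### 2.3 Further related work

**Hierarchical targets.** Three-layer learners for polynomial features are analyzed by Nichani et al. (2023), Wang et al. (2023), Tabanelli et al. (2026) and Wortsman Zurich et al. (2026). In this literature, two-layer networks appear through lower bounds on approximation (Daniely, 2017; Nichani et al., 2023; Dandi et al., 2025). Those bounds do not describe what a wide network learns from a sample. Bai and Lee (2020) and Nichani et al. (2022) gain a factor $d$ over kernels close to initialization, when the top-degree part of the target is a sum of a few ridge functions. Our target has no such decomposition.

**Soft thresholding in shallow networks.** The closest exact results are those of Erba et al. (2025) and Defilippis et al. (2025) for quadratic networks. There the hidden features are linear, and weight decay equals a nuclear norm by an algebraic identity. The exponent $2-1/\gamma$ below is the usual bias of soft thresholding, and it also appears in the strongly regularized phases of the latter paper. Defilippis et al. (2026) and Nguyen and Barbier (2026) treat more general teachers with linear features. In our problem the penalty is an entropy, and an $\ell_1$ norm on nonlinear features arises only in the limit.

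**Mean-field equilibria.** The role of the output scale goes back to Chizat et al. (2019). Statistical guarantees for mean-field Langevin training are given by Mousavi-Hosseini et al. (2025) and Shang et al. (2026). The picture of a few specialized neurons coexisting with a lazy bulk comes from the physics literature (Rubin et al., 2024, 2025; Göring et al., 2025). We know of no earlier exact learning curve for a feature-learning two-layer network on dense nonlinear features.

**Tools.** We borrow iterated integration by parts from Nourdin and Peccati (2012), the use of Hessian bounds on the sphere from Bobkov et al. (2017), and the small-ball method from Mendelson (2015). The near-orthogonality behind memorization is the one used for kernels by Ghorbani et al. (2021).

## 3 Main Theorems

### 3.1 The learned function

Fix $\delta\in(0,1/2)$. All parameters other than $q$ and $\delta$ may depend on $d$. Define the effective number of features
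$$m=1+\frac1{\theta^2}\Big(\varsigma^2+\sum_ka_k\min(a_k,\theta)\Big).$$
Note that $m\theta^2\le\theta^2+2$.

**Theorem 3.1 (Soft thresholding).** *Assume that*
$$\kappa\,m\,d^{2q-1+\delta}\le n\le d^{2q-\delta}.\tag{3.1}$$
*Then w.h.p. the trained network exists and satisfies the following.*

1. ***Learned function.*** $\ \|\hat f-f_{\lambda^\theta}\|_{L^2}^2\le d^{-\delta/100}\,m\theta^2$.
2. ***Test error.*** $\ \big|\mathrm{MSE}-\sum_k\min(a_k,\theta)^2\big|\le d^{-\delta/100}\,m\theta^2$.
3. ***Entropy.***
$$\Big|\frac nN\,\mathrm{Ent}-\frac{\varsigma^2+\sum_k\min(a_k,\theta)^2}{2\theta^2}-\kappa\sum_k\Big(\frac{a_k}\theta-1\Big)_+\Big|\le d^{-\delta/100}\,\kappa m .$$

**Sketch of the proof.** We realize the two mechanisms of Section 2.2 on separate groups of neurons and cancel their errors at negligible cost. This bounds the optimal value from above. For the lower bound we use the residual of the predicted solution as a dual certificate. The potential that it exerts on a neuron is close to $\frac12\sum_ku_k\xi_k^2$, with $|u_k|\le1$, plus a sampling fluctuation. After a slight shrinkage, the first part contributes negligibly to the free energy, uniformly over a large class of perturbations. This uniformity forces the minimizer to differ from the prediction by a function of low complexity that is small on the training set. A small-ball bound then shows that it is small in $L^2$. The full proof is in Appendix B.

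**Remark 3.1 (Entropy against samples).** Set $T=0$ and fix $\theta$, which fixes the test error. Item 3 says that $n\cdot\mathrm{Ent}$ is then an explicit multiple of $N$. The same function is learned from half as many samples when the neurons carry twice the entropy.

**Remark 3.2 (Small displacement, large effect).** Under (3.1) the entropy is $O(d^{1-\delta})$. By Talagrand's transport inequality on the sphere (Bakry et al., 2014), the trained neurons can be coupled to uniform ones with mean squared displacement $O(d^{-\delta})$. Yet every kernel method has $\mathrm{MSE}\ge1-o(1)$ at these sample sizes (Appendix D). Moreover, $\theta$ does not depend on $\varsigma$, so interpolating noisy labels does not change the limiting predictor.

### 3.2 Rates for the generalization error

At $T=0$, the $k$-th coefficient in item 1 equals $\lambda_k(1-n_k/n)_+$, where
$$n_k=R\sqrt{2N}/a_k .$$
It vanishes up to $n_k$ and then grows continuously. These thresholds are proportional to $1/a_k$, whereas those of the spectral method are proportional to $1/a_k^2$.

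**Corollary 3.2 (Scaling law).** *Consider the power-law teacher with $\varsigma=0$, $T=0$ and $R=d^{q-\beta}$, where $0<\beta<1$. The following limits hold in probability.*

1. *Let $\gamma>1/2$. There is $c_0>0$ such that, if $n/n_1\to\infty$ and $n/n_1\le d^{c_0}$, then*
$$\mathrm{MSE}=(1+o(1))\,\frac{2\gamma Z_\gamma^2}{2\gamma-1}\Big(\frac n{n_1}\Big)^{-(2-1/\gamma)} .$$
*For $\gamma<1$, any $c_0<\min\{\beta,\ \gamma\varepsilon,\ \gamma(1-\beta)/(1-\gamma)\}$ is admissible.*
2. *Let $\gamma<1/2$ and $\varepsilon/2<\beta<1-\varepsilon/2$. If $n/n_{d_1}\to t\in(0,\infty)$, then*
$$\mathrm{MSE}\to\begin{cases}1-2\gamma\,t^{1/\gamma-2},&t\le1,\\ (1-2\gamma)\,t^{-2},&t\ge1.\end{cases}$$

The proof is in Appendix C.

**Remark 3.3.** The exponents obtained by Wortsman Zurich et al. (2026) in these two regimes are $1-1/(2\gamma)$ and $1/(2\gamma)-1$. Both are doubled here. The shallow network is still far less efficient, since its curve starts to descend later by a factor of at least $d^{q-1}$. A steeper scaling law can thus belong to the worse architecture.

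### 3.3 Necessary sample complexity

**Theorem 3.3.** *Let $n\le d^{2q-\delta}$. W.h.p., simultaneously for all $R>0$ and $T\ge0$ for which $\hat f$ exists,*
$$\mathrm{MSE}\ge\sum_ka_k^2\,\mathbf 1\{na_k^2\le d^{2q-1-\delta}\}-o(1).$$

The proof is in Appendix D. For the power-law teacher, put $\alpha_c=2q-1$ if $\gamma>1/2$, and $\alpha_c=2q-1+\varepsilon$ if $\gamma<1/2$. Let $n=d^\alpha$ with $\alpha<2q$. If $\alpha<\alpha_c$, Theorem 3.3 gives $\mathrm{MSE}\ge1-o(1)$ under every tuning. If $\alpha>\alpha_c$, Theorem 3.1 gives $\mathrm{MSE}\to0$ with $T=0$ and, respectively, $\theta=1/\log d$ or $\theta=d_1^{-1/2}/\log d$.

## 4 Discussion and Future Directions

In this model, sharp transitions and power-law learning curves do not require a layer that represents the hidden features. A two-layer network produces both by storing the features in the distribution of its neurons. Depth determines where the cascade starts, at $d^q$ samples instead of $d^{2q-1}$.

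Our results concern the infinite-width equilibrium and make no claim about the time needed to reach it. They also assume the identity readout and a polynomial activation of degree $2q$. Nonlinear readouts and activations such as ReLU remain open. So does the edge $n\asymp d^{2q-1}$, where each neuron carries entropy of order $d$ and we expect the glassy structure of the fields $\xi_k$ to matter.

## A Preliminary Results

Throughout the appendices, $p=2q$, $\eta=d^{-\delta/40}$, and $d$ is large. The constants $C,c>0$ depend only on $q$. We use Gaussian hypercontractivity in the form $\|f\|_{L^k}\le(k-1)^{j/2}\|f\|_{L^2}$, for $k\ge2$ and polynomials $f$ of degree at most $j$.

### A.1 Harmonic decomposition

For functions on the sphere, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\tau)$. The operators $\nabla$ and $\Delta$ are the spherical ones, and $\nu(H)=\int H\,d\nu$.

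Let $\mathcal P$ be the space of mean-zero polynomials of degree at most $p$ on the sphere. Let $\mathcal H\subset\mathcal P$ be the spherical harmonics of degree $p$, with orthogonal projection $\Pi$. Then $\dim\mathcal H=N(1+O(1/d))$. For $S\in\mathcal P$ define
$$\|S\|_*=\sup\{\langle S,H\rangle:H\in\mathcal P,\ \|H\|_\infty\le1\}.$$
For a signed measure $\nu$, let $[\nu]\in\mathcal P$ be determined by $\langle[\nu],H\rangle=\nu(H)$ for all $H\in\mathcal P$. For a function $G$, let $[G]$ be its orthogonal projection on $\mathcal P$.

Extend $Y\in\mathcal H$ to a homogeneous harmonic polynomial on $\mathbb R^d$. Since $\mathbb E|x|^{2p}=p!\,N$, the map $\iota Y(x)=Y(x)/\sqrt{p!\,N}$ is an isometry into Gaussian $L^2$. Let $\mathcal L$ be the orthogonal complement of $\iota\mathcal H$ among the polynomials of degree at most $p$ on $\mathbb R^d$. It is spanned by radial multiples of harmonics of lower degree, and $\dim\mathcal L\le Cd^{p-1}$.

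Put $\sigma_x(w)=\sigma(w\cdot x)$ and $\phi_x=\Pi\sigma_x$. The Funk–Hecke formula gives, for $Y\in\mathcal H$,
$$\int Y(w)(w\cdot x)^p\,d\tau(w)=\frac{Y(x)}N,\qquad \langle Y,\sigma_x\rangle=\langle Y,\phi_x\rangle=\frac{\iota Y(x)}{\sqrt N}.\tag{A.1}$$
It also shows that $x\mapsto\langle Y,\sigma_x\rangle$ lies in $\mathcal L$ when $Y$ is a harmonic of lower degree. A network with $S=[\nu_+-\nu_-]$ therefore computes
$$f(x)=R\langle S,\sigma_x\rangle=RN^{-1/2}\,\iota\Pi S(x)+\ell(x),\qquad\ell\in\mathcal L.\tag{A.2}$$

**Lemma A.1.** *Let $H$ be a polynomial on the sphere of degree at most $j$, where $1\le j\le4p$. Then $|\nabla H|\le j\|H\|_\infty$ and $\|\nabla^2H\|_{\rm op}\le j^2\|H\|_\infty$ everywhere. Each harmonic component of $H$ has supremum norm at most $C\|H\|_\infty$. There is a fixed net $\mathcal N$ of at most $e^{Cd}$ points such that $\|H\|_\infty\le2\max_{\mathcal N}|H|$.*

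**Proof.** On a great circle, $H$ is a trigonometric polynomial of degree at most $j$. Bernstein's inequality gives the derivative bounds, and hence the last claim for a $1/(8p)$-net. It follows that $-\Delta/d$ has norm at most $j^2$ on these polynomials, for the supremum norm. Its eigenvalues $i(i+d-2)/d$, $0\le i\le j$, are bounded and $1/2$-separated. By Lagrange interpolation, each harmonic projection is a polynomial in $\Delta/d$ with bounded coefficients. ∎

In particular, $\Pi$ is bounded for $\|\cdot\|_\infty$ and, by duality, for $\|\cdot\|_*$.

### A.2 The entropy cost of a network

Let $\Lambda(B)=\log\tau(e^B)$, $\Psi(B)=\Lambda(B)+\Lambda(-B)$, and $d\tau_B=e^{B-\Lambda(B)}d\tau$.

**Lemma A.2.** *Let $B\in\mathcal P$ and $s=\|B\|_\infty/d$.*

(a) *We have $\|[B^2]\|_*\le Cs^2$ and $\big\|[\tau_B]-B-\tfrac12[B^2]\big\|_*\le Cs^3$.*

(b) *There is a constant $s_0>0$ such that, if $s\le s_0$, both $\Lambda(B)$ and $\mathrm{KL}(\tau_B\|\tau)$ equal $\frac12\|B\|^2(1+O(s))$.*

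**Proof.** (a) For a polynomial $H$ define $\Gamma H=\nabla B\cdot\nabla(-\Delta)^{-1}(H-\tau(H))$. This raises the degree by at most $p$. Lemma A.1 gives $\|\Gamma H\|_\infty\le Cs\|H\|_\infty$ when $\deg H\le3p$. Integration by parts gives
$$\tau_B(H)=\tau(H)+\tau_B(\Gamma H),\qquad\tau(\Gamma H)=\langle B,H\rangle .$$
For $H\in\mathcal P$ it also gives $\tau(\Gamma^2H)=\langle B,\Gamma H\rangle=\frac12\langle B^2,H\rangle$, which proves the first bound. Applying the first identity three times yields
$$\tau_B(H)=\langle B,H\rangle+\tfrac12\langle B^2,H\rangle+\tau_B(\Gamma^3H),$$
which proves the second.

(b) For $t\in[0,1]$ and small $s_0$, we have $\mathrm{Ric}-t\nabla^2B\succeq d-2-p^2sd\ge d/2$. The Bakry–Émery criterion (Bakry et al., 2014) then gives $\mathrm{Var}_{\tau_{tB}}(F)\le\frac2d\tau_{tB}(|\nabla F|^2)$ for smooth $F$.

Put $G=d(-\Delta)^{-1}B$ and $V=(|\nabla B|^2+|\nabla G|^2)/d$. Then $\Gamma B=\nabla B\cdot\nabla G/d$ and $\tau(V)\le C\|B\|^2$. The Hessians of $B$ and $G$ are bounded by $Csd$. Hence $|\nabla F|^2\le Cs^2dV$ for $F\in\{V,\Gamma B\}$, while $|\nabla B|^2\le dV$. For these two choices of $F$,
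$$\Big|\frac{d}{dt}\tau_{tB}(F)\Big|=|\mathrm{Cov}_{\tau_{tB}}(F,B)|\le Cs\,\tau_{tB}(V).$$
With $F=V$, Grönwall's lemma gives $\tau_{tB}(V)\le C\|B\|^2$. With $F=\Gamma B$, we then get $\tau_{tB}(\Gamma B)=\|B\|^2(1+O(s))$. The claims follow from $\frac d{dt}\Lambda(tB)=\tau_{tB}(B)=t\,\tau_{tB}(\Gamma B)$ and $\mathrm{KL}(\tau_B\|\tau)=\tau_B(B)-\Lambda(B)$. ∎

For $S\in\mathcal P$, let $J(S)$ be the least entropy of a pair with $[\nu_+-\nu_-]=S$, and $+\infty$ if there is no such pair. The function $J$ is convex, and it is lower semicontinuous by compactness. By the Gibbs variational principle its Legendre transform is $\Psi$. Therefore
$$J(S)=\sup_{H\in\mathcal P}\big\{\langle H,S\rangle-\Psi(H)\big\}.\tag{A.3}$$

**Lemma A.3.** *If $\|S\|_*\le1/2$, then $J(S)\le Cd\|S\|_*$. If $\|S\|^2\le cd$, then $J(S)\le C\|S\|^2$.*

**Proof.** Let $H\in\mathcal P$. By Lemma A.1, one of $\pm H$ is at least $\|H\|_\infty/2$ on a cap of radius $1/(2p)$. This cap has measure at least $e^{-C_1d}$ for a constant $C_1\ge1$. Since $\Lambda(\pm H)\ge0$ by Jensen's inequality,
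$$\Psi(H)\ge(\|H\|_\infty/2-C_1d)_+ .$$
Together with (A.3), this proves the first claim.

After decreasing $s_0$ if necessary, Lemma A.2(b) and the convexity of $\Psi$ give
$$\Psi(H)\ge\tfrac12\|H\|^2\min\{1,\ s_0d/\|H\|_\infty\}.$$
If $\|H\|_\infty\le4C_1d$, this is at least $c\|H\|^2$. Otherwise $\Psi(H)\ge\|H\|_\infty/4$, and multiplying the two bounds gives $\Psi(H)^2\ge s_0d\|H\|^2/8$. In both cases $\langle H,S\rangle-\Psi(H)\le C\|S\|^2$, provided that $\|S\|^2\le s_0d/8$. ∎

### A.3 Estimates on the teacher

For $v\in\mathbb R^{d_1}$ put $X_v=\sum_kv_k(\xi_k^2-1)/\sqrt2$ and $Q_v=\Pi X_v$. The leading homogeneous part of $h_k(x)$ is $\xi_k(x)/\sqrt{q!\,D}$. Hence the projection of $f_v$ on $\iota\mathcal H$ is
$$c_d\,\iota Q_v,\qquad c_d=\frac{\sqrt{p!\,N}}{q!\,D}=1+O(1/d).\tag{A.4}$$

**Lemma A.4.** *Let $u,v$ be deterministic vectors, and let $I$ be a deterministic set of at most $d$ indices.*

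(a) *We have $\mathbb E\|X_v\|^2=|v|^2$, $\ \mathbb E\|X_v-Q_v\|^2\le C|v|^2/d$, and $\mathbb E|\langle Q_u,Q_v\rangle-u\cdot v|\le C|u||v|/\sqrt d$.*

(b) *W.h.p., $\|X_v\|_\infty\le C(d|v|_\infty+\sqrt d\,|v|)$ and $\|X_v-Q_v\|_\infty\le C\sqrt d\,|v|$.*

(c) *W.h.p., $\xi_t=\sum_{k\in I}t_k\xi_k$ satisfies $\|\xi_t\|_\infty\le C\sqrt d\,|t|$ for all $t\in\mathbb R^I$. Moreover, $\sum_{k,l\in I}\mathbb E(\langle\xi_k,\xi_l\rangle-\mathbf 1_{k=l})^2\le C|I|^2/d^2$.*

(d) *If the entries of $v$ are multiplied by the random signs $z_k$, then $\mathbb E\|f_v-\iota Q_v\|_{L^2}^2\le C|v|^2/d$.*

**Proof.** (a) The field $X_v$ is centered, with covariance $|v|^2(w\cdot w')^p$. By (A.1),
$$\mathbb E\langle Q_v,Y\rangle^2=|v|^2\|Y\|^2/N\qquad(Y\in\mathcal H).\tag{A.5}$$
Thus $\mathbb E\|Q_v\|^2=|v|^2\dim\mathcal H/N$, and the first two claims follow.

The standard Gaussian vectors $(\xi_k(w))_k$ and $(\xi_k(w'))_k$ have coordinatewise correlation $(w\cdot w')^q$. A Hermite expansion bounds the covariance of $X_uX_v(w)$ and $X_uX_v(w')$ by $C|w\cdot w'|^q|u|^2|v|^2$. Since $q\ge2$, the variable $\langle X_u,X_v\rangle$ has mean $u\cdot v$ and variance at most $C|u|^2|v|^2/d$. Subtracting $\langle X_u-Q_u,X_v-Q_v\rangle$ gives the third claim.

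(b) A centered Gaussian quadratic form with eigenvalue vector $b$ exceeds $C(t|b|_\infty+\sqrt t\,|b|)$ in absolute value with probability at most $2e^{-t}$. Apply this on the net $\mathcal N$, with $t$ a large multiple of $d$. For $X_v(w)$ we have $b=v/\sqrt2$. For $(X_v-Q_v)(w)$, rotation invariance and (a) give $|b|_\infty\le|b|\le C|v|/\sqrt d$.

(c) W.h.p., $\sum_{k\in I}\xi_k(w)^2\le Cd$ at every point of $\mathcal N$. Cauchy–Schwarz and Lemma A.1 give the first claim. Each $\langle\xi_k,\xi_l\rangle$ has mean $\mathbf 1_{k=l}$ and variance at most $2\iint(w\cdot w')^{2q}\,d\tau\, d\tau\le C/d^2$.

(d) Averaging over the signs removes the cross terms, so it suffices to treat a coordinate vector $v$. Given $x$, the variable $h_k(x)$ is centered Gaussian with variance $s(x)=|\mathrm{He}_q(x)|^2/D$. This is an average of $D$ squared Hermite products, each with mean one and bounded variance. Two such products are independent unless they share a coordinate, which happens for a fraction $O(1/d)$ of the pairs. Hence $\mathbb E\|f_v\|_{L^2}^2=1+\frac32\mathrm{Var}(s)=1+O(1/d)$. By (A.4),
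$$\mathbb E\|f_v-\iota Q_v\|_{L^2}^2=\mathbb E\|f_v\|_{L^2}^2-(2c_d-1)\,\mathbb E\|Q_v\|^2=O(1/d).\qquad∎$$

Below we apply (a)–(c) conditionally on the signs.

### A.4 Estimates on the sample

Write $\phi_\mu=\phi_{x_\mu}$, $\ \mathsf G=(\langle\phi_\mu,\phi_{\mu'}\rangle)_{\mu,\mu'\le n}$, and $\|f\|_n^2=\frac1n\sum_\mu f(x_\mu)^2$. We use two published inequalities.

- *Vershynin (2012, Theorem 5.62).* Let $V_1,\dots,V_n\in\mathbb R^M$, with $n\le M$, be independent isotropic vectors of norm $\sqrt M$. Then $\mathbb E\|(V_\mu\cdot V_{\mu'}/M)_{\mu,\mu'}-I_n\|_{\rm op}\le C\sqrt{\mathfrak m\log n/M}$, where $\mathfrak m=M^{-1}\,\mathbb E\max_\mu\sum_{\mu'\ne\mu}(V_\mu\cdot V_{\mu'})^2$.
- *Kuchibhotla and Chakrabortty (2022, Theorem 3.1), in moment form.* Let $Z_\mu$ be independent and centered, with $\|Z_\mu\|_{L^k}\le Ck^q$ for all $k\ge2$. Then $\|\sum_{\mu\le n}Z_\mu\|_{L^k}\le C'(\sqrt{kn}+k^q)$ for all $k\ge2$.

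**Lemma A.5.** *Let $n\le d^{p-\delta}$. In (b) and (c), assume also that $n\ge d^{p-1+\delta}$. Each of the following holds w.h.p.*

(a) *$\|\mathsf G-I_n\|_{\rm op}\le\eta$.*

(b) *For a fixed polynomial $e(x,\zeta)$ of degree at most $p$, with $e_\mu=e(x_\mu,\zeta_\mu)$,*
$$\Big\|\sum_\mu\big(e_\mu\phi_\mu-\mathbb E[e_\mu\phi_\mu]\big)\Big\|_\infty\le(\log d)^{p+1}\sqrt{nd}\;\|e\|_{L^2}.$$

(c) *For all $Y\in\mathcal H$ and $\ell\in\mathcal L$,*
$$\|\iota Y+\ell\|_{L^2}\le C\|\iota Y+\ell\|_n+\eta^{-1}\sqrt{Nd/n}\;\|Y\|_* .$$

**Proof.** (a) Let $V_\mu$ list the values of an orthonormal basis of $\mathcal H$ at $x_\mu/|x_\mu|$. These vectors are isotropic, with squared norm $M=\dim\mathcal H$. By (A.1), $\phi_\mu$ has coordinates $|x_\mu|^p(p!\,N)^{-1/2}\,V_\mu/\sqrt N$. W.h.p., all the radial factors $|x_\mu|^p(p!\,N)^{-1/2}$ are $1+O(\sqrt{\log d/d})$.

Given $x_{\mu'}$, the variable $V_\mu\cdot V_{\mu'}/\sqrt M$ is the value of a unit-norm $Y\in\mathcal H$ at a uniform point. Jensen's inequality in the radial variable gives $\|Y\|_{L^k(\tau)}\le\|\iota Y\|_{L^k}\le k^q$. Taking $k\asymp\log d$, we get $\mathfrak m\le Cn(\log d)^p$. The first cited inequality and Markov's inequality finish the proof.

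(b) Let $\omega_\mu=\omega(x_\mu,\zeta_\mu)$ with $|\omega|\le1$. For fixed $w$, the function $x\mapsto\phi_x(w)$ is a polynomial of degree $p$ with second moment $\dim\mathcal H/N$. Apply the second cited inequality with $k=d$ at each point of $\mathcal N$. Since $|\mathcal N|^{1/d}\le C$,
$$\mathbb E\Big\|\sum_\mu\big(\omega_\mu\phi_\mu-\mathbb E[\omega_\mu\phi_\mu]\big)\Big\|_\infty\le C(\sqrt{nd}+d^q)\le C\sqrt{nd}.\tag{A.6}$$
Normalize $\|e\|_{L^2}=1$ and truncate $e$ at level $(\log d)^p$. By hypercontractivity, this level is exceeded with probability at most $e^{-c\log^2d}$. So w.h.p. no sample is affected, and by Hölder's inequality the mean of the sum changes by $o(1)$, uniformly in $w$. Now use (A.6) and Markov's inequality.

(c) Let $\mathcal F$ consist of the functions $f=\iota Y+\ell$ with $\|f\|_{L^2}=1$ and $\|Y\|_*\le\eta\sqrt{n/(Nd)}$. Orthogonality gives $\|\ell\|_{L^2}\le1$. By symmetrization, contraction, (A.1), and (A.6) with independent signs $\omega_\mu$,
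$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_\mu|f(x_\mu)|-\mathbb E|f|\Big|\le C\eta+C\sqrt{\dim\mathcal L/n}=o(1).$$
Hypercontractivity gives $\mathbb E|f|\ge c$. Hence w.h.p. $\|f\|_n\ge c/2$ on $\mathcal F$, and the claim follows by homogeneity. ∎

## B Analysis of the Trained Network

This appendix proves Theorem 3.1.

### B.1 Reduction to a finite-dimensional problem

Put
$$\rho=\kappa-1,\quad u=\frac{\lambda-\lambda^\theta}\theta,\quad\mathcal E=m\theta^2,\quad K=\frac{mN}n,\quad L=\frac{\sqrt{N/2}}{R}|\lambda^\theta|_1=\frac{\kappa N}{n\theta}|\lambda^\theta|_1 .$$
Then $|u|_\infty\le1$, $\ u\cdot\lambda^\theta=|\lambda^\theta|_1$, and $m=1+\varsigma^2/\theta^2+|u|^2+|\lambda^\theta|_1/\theta$. Also $1=|\lambda|\le\theta|u|+|\lambda^\theta|_1\le2\theta m$, so that $\mathcal E\ge1/(4m)$. From (2.2) and (3.1) we obtain
$$L\le\kappa K\le\eta^{40}d,\qquad1\le m\le C\eta^{40}K,\qquad\frac1d\le C\eta^{80}\mathcal E,\qquad\frac{R^2\kappa^2K}n=\frac{\mathcal E}2.\tag{B.1}$$

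For $S\in\mathcal P$ let $\mathsf XS=(\langle S,\sigma_{x_\mu}\rangle)_{\mu\le n}$. Dividing (2.1) by $T$, the training problem becomes
$$\text{minimize }\ \rho|r'|^2+J(S)\quad\text{subject to}\quad\mathsf XS+2\rho r'=y/R,\tag{B.2}$$
over $S\in\mathcal P$ and $r'\in\mathbb R^n$. With $\rho=0$, this also describes the case $T=0$.

### B.2 The free energy below condensation

Let $I=\{k:|u_k|>\eta^6\}$. This set contains the support of $\lambda^\theta$, and $|I|\le\eta^{-12}m\le C\eta^{28}K$. By Lemma A.4(c), w.h.p.
$$\|\xi_t\|_\infty\le C\sqrt d\,|t|,\qquad\|\xi_t\|^2\le(1+\eta^2)|t|^2\qquad\text{for all }t\in\mathbb R^I.\tag{B.3}$$

**Proposition B.1.** *W.h.p., for both signs and all $Y\in\mathcal H$ with $\|Y\|_\infty\le\eta^6d$,*
$$\Lambda\Big(\pm\frac{1-\eta}{\sqrt2}Q_u+Y\Big)\le\frac{1+\eta}2\|Y\|^2+\eta K .$$

**Proof.** Let $u^I$ be the restriction of $u$ to $I$, and put $Z=\pm\frac{1-\eta}{\sqrt2}(Q_u-X_{u^I})$. Since $Q_u-X_{u^I}=(Q_u-X_u)+X_{u-u^I}$, Lemma A.4(a,b) gives, w.h.p.,
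$$\|Z\|_\infty\le C(\eta^6d+\sqrt{dm})\le C\eta^6d,\qquad\|Z\|^2\le m/\eta .$$
Because $|u_k|\le1$, we have $\pm\frac{1-\eta}{\sqrt2}X_{u^I}\le\frac{1-\eta}2\sum_{k\in I}\xi_k^2+\frac{|I|}2$. We linearize the squares by a Hubbard–Stratonovich transformation. With $t\sim\mathcal N(0,(1-\eta)I_{|I|})$,
$$\exp\Lambda\Big(\pm\frac{1-\eta}{\sqrt2}Q_u+Y\Big)\le e^{|I|/2}\;\mathbb E_t\,e^{\Lambda(\xi_t+Z+Y)} .$$
We split this expectation in two, and use the bound $\mathbb E_t\,e^{(1+\eta/2)|t|^2/2}\le(2/\eta)^{|I|/2}$.

*The region $|t|\le\eta^2\sqrt d$.* Here $G=\xi_t+Z+Y$ satisfies $\|G\|_\infty\le C\eta^2d$. Apply Lemma A.2(b) to $G-\tau(G)$, and use $\tau(G)\le\eta^2\|G\|^2+\eta^{-2}$. This gives
$$\Lambda(G)\le\tfrac12(1+C\eta^2)\|G\|^2+\eta^{-2}.$$
The polynomial $\xi_t$ has degree $q<p$, so it is orthogonal to $Y$. Thus $\|G\|^2\le(1+\eta^2)(\|\xi_t\|^2+\|Y\|^2)+2\eta^{-2}\|Z\|^2$, and (B.3) yields
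$$\Lambda(G)\le\tfrac12(1+\eta/2)\big(|t|^2+\|Y\|^2\big)+C\eta^{-3}m .$$
This region contributes at most $(2/\eta)^{|I|/2}\exp\big(\frac{1+\eta}2\|Y\|^2+C\eta^{-3}m\big)$.

*The region $|t|>\eta^2\sqrt d$.* Its contribution is at most $e^{C\eta^6d}\,\Xi$, where
$$\Xi=\mathbb E_t\big[\mathbf 1\{|t|>\eta^2\sqrt d\}\,\tau(e^{\xi_t})\big]$$
does not depend on $Y$. The average of $\tau(e^{\xi_t})$ over the teacher is $e^{|t|^2/2}$. Therefore $\mathbb E\,\Xi\le e^{-\eta^5d/4}(2/\eta)^{|I|/2}$. By Markov's inequality, w.h.p. $\Xi\le e^{-\eta^5d/8}(2/\eta)^{|I|/2}$. This region then contributes at most $(2/\eta)^{|I|/2}$.

Add the two contributions and take logarithms. The terms other than $\frac{1+\eta}2\|Y\|^2$ total at most $C\eta^{-3}m+|I|\log(2/\eta)\le\eta K$. ∎

### B.3 The predicted solution

Define
$$S_0=\frac{\sqrt N}RQ_{\lambda^\theta},\qquad e=f_\star+\varsigma\zeta-\iota Q_{\lambda^\theta},\qquad r_\mu=\frac{e_\mu}{2\kappa R},$$
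$$B=\sum_\mu r_\mu\phi_\mu,\qquad\tilde B=\sum_\mu(\mathsf G^{-1}r)_\mu\phi_\mu,\qquad W=B-\frac{Q_u}{\sqrt2}.$$
By (A.1), $\mathsf XS_0=y/R-2\kappa r$. Also $\mathsf X\tilde B=r$. Hence $(S_0+2\tilde B,\,r)$ satisfies the constraint in (B.2). All the estimates of this subsection hold w.h.p.

**The residual.** Lemma A.4(a,d) and (B.1) give
$$\|f_\star-\iota Q_\lambda\|_{L^2}+\|f_{\lambda^\theta}-\iota Q_{\lambda^\theta}\|_{L^2}\le\eta\sqrt{\mathcal E},\qquad\|Q_u\|^2=|u|^2(1+O(\eta)).\tag{B.4}$$
Since $e=\theta\,\iota Q_u+\varsigma\zeta+(f_\star-\iota Q_\lambda)$, we get $\|e\|_{L^2}^2=\theta^2|u|^2+\varsigma^2+O(\eta\mathcal E)$. By Chebyshev's inequality and hypercontractivity, the same holds for $\frac1n\sum_\mu e_\mu^2$. Hence
$$|r|^2=\frac N{2n}\Big(|u|^2+\frac{\varsigma^2}{\theta^2}\Big)+O(\eta K)\le K.\tag{B.5}$$
Consider the linear form $\ell\mapsto\frac1n\sum_\mu e_\mu\ell(x_\mu)$ on $\mathcal L$. Its mean has norm at most $\eta\sqrt{\mathcal E}$ by (B.4). Summing variances over an orthonormal basis, its fluctuation has expected squared norm at most $C\mathcal E\dim\mathcal L/n\le C\eta^{40}\mathcal E$. Since $n/(2\kappa R^2)=\kappa K/\mathcal E$,
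$$\frac1R\Big|\sum_\mu r_\mu\ell(x_\mu)\Big|\le C\eta\kappa K\,\frac{\|\ell\|_{L^2}}{\sqrt{\mathcal E}}\qquad\text{for all }\ell\in\mathcal L.\tag{B.6}$$

**The memorizing part.** By (A.1), (A.4) and (2.2), the mean of $B$ over the data is
$$\frac{n}{2\kappa R\sqrt N}\big(c_dQ_\lambda-Q_{\lambda^\theta}\big)=\frac{Q_u}{\sqrt2}+\frac{c_d-1}{\sqrt2\,\theta}Q_\lambda .$$
By Lemma A.4(b), the last term has supremum norm at most $C/\theta\le Cm$. Parts (a) and (b) of Lemma A.5, together with $\|Q_u\|^2\le2m$, now give
$$\|W\|_\infty\le\eta^{-1}\sqrt{Kd}\le\eta^{19}d,\qquad\|W-\tilde B\|\le C\eta\sqrt K,\qquad\|\tilde B\|^2=|r|^2+O(\eta K).\tag{B.7}$$

**The condensed part.** Put $\pi_k=\lambda_k^\theta/|\lambda^\theta|_1$, $\ \bar\xi_k=\xi_k-\tau(\xi_k)$, and $S_1=L\sum_k\pi_k[\bar\xi_k^2]$. If $\lambda^\theta=0$, take $S_1=0$. Then $\Pi S_1=S_0$.

By (B.3) and Lemma A.2(a), $\|[\bar\xi_k^2]\|_*\le C/d$ for $k\in I$. Moreover,
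$$[\bar\xi_k^2]-\Pi\xi_k^2=[\xi_k^2-1-\Pi\xi_k^2]-2\tau(\xi_k)\,\bar\xi_k .$$
This has expected norm at most $C/\sqrt d$, by Lemma A.4(a) and $\mathbb E\,\tau(\xi_k)^2\le1/d$. Consequently,
$$\|S_0\|_*\le\frac{CL}d,\qquad\|S_1-S_0\|\le\frac L{\eta\sqrt d}\le\eta\sqrt{\kappa K}.\tag{B.8}$$
Lemma A.4(a) gives $\langle Q_u,Q_{\lambda^\theta}\rangle=|\lambda^\theta|_1(1+O(\eta))$. Also $|\langle W,S_0\rangle|\le\|W\|_\infty\|S_0\|_*\le\eta L$. Therefore
$$\langle B,S_0\rangle=L(1+O(\eta)).\tag{B.9}$$

The rest of the proof is deterministic. We work on the event where (B.3)–(B.9), Proposition B.1 and Lemma A.5(a,c) all hold.

### B.4 Upper bound on the optimal value

Let $s=\eta^{-1}\sqrt{\kappa K/d}$, so that $s\le\eta^{19}$. We write $O_*(s^3)$ for an element of $\mathcal P$ with $\|\cdot\|_*\le Cs^3$. We build two networks using Lemma A.2.

*Memorization.* Put $W'=W/(1-3\eta)$ and take the pair $(\tau_{W'},\tau_{-W'})$. By (B.7), it yields an element
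$$S_{\rm mem}=2W'+O_*(s^3),\qquad J(S_{\rm mem})\le|r|^2+C\eta K .$$

*Condensation.* Put $b=\sqrt{2L/\eta}$ and $\nu_k=\frac12(\tau_{b\bar\xi_k}+\tau_{-b\bar\xi_k})$ for $k\in I$. By (B.3), $\|b\bar\xi_k\|_\infty\le Csd$. Mix, with weights $|\pi_k|$, the pairs $(\nu_k,\tau)$ for $\pi_k>0$ and $(\tau,\nu_k)$ for $\pi_k<0$. If $\lambda^\theta=0$, take $(\tau,\tau)$. By convexity of the entropy, this yields
$$S_{\rm con}=S_1/\eta+O_*(s^3),\qquad J(S_{\rm con})\le(1+C\eta)L/\eta .$$

Let $E_1=S_0-S_1+2(\tilde B-W)$. By (B.7) and (B.8), $\|E_1\|\le C\eta\sqrt{\kappa K}$. For some $E_2=O_*(s^3)$ we have the exact identity
$$S_0+2\tilde B=(1-3\eta)S_{\rm mem}+\eta S_{\rm con}+\eta\,\frac{E_1}\eta+\eta\,\frac{E_2}\eta .$$
Lemma A.3 applies to $E_1/\eta$ and to $E_2/\eta$. It gives $\eta J(E_1/\eta)\le C\eta\kappa K$ and $\eta J(E_2/\eta)\le Cds^3\le\eta\kappa K$. By convexity of $J$,
$$J(S_0+2\tilde B)\le|r|^2+L+C\eta\kappa K .$$
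In particular (B.2) has a finite value, even when $T=0$. Let $(\hat S,\hat r)$ be its minimizer, with $\hat r=r$ if $\rho=0$. Then
$$\rho|\hat r|^2+J(\hat S)\le\kappa|r|^2+L+C\eta\kappa K\le C\kappa K.\tag{B.10}$$

### B.5 Lower bound and stability

Write $\Pi\hat S=S_0+2\tilde B+U$. Let $\hat\ell\in\mathcal L$ be the component of $\hat f$ in (A.2), and put $\chi=1+\|\hat\ell\|_{L^2}/\sqrt{\mathcal E}$. Subtracting the two constraints gives
$$(\mathsf XU)_\mu+\hat\ell(x_\mu)/R=2\rho(r_\mu-\hat r_\mu).\tag{B.11}$$

Let $\mathcal Y=\{Y\in\mathcal H:\|Y\|\le\sqrt{\eta K},\ \|Y\|_\infty\le\eta^7d\}$. For $Y\in\mathcal Y$, we test (A.3) with
$$H=(1-\eta)B+Y=\frac{1-\eta}{\sqrt2}Q_u+\big((1-\eta)W+Y\big).$$
Proposition B.1 and (B.7) give
$$\Psi(H)\le(1+\eta)\|(1-\eta)W+Y\|^2+2\eta K\le|r|^2+2\langle\tilde B,Y\rangle+C\eta K .$$
For $S\in\mathcal H$ we have $\langle B,S\rangle=r\cdot\mathsf XS$. Hence (B.6), (B.9) and (B.11) give
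$$\langle B,\hat S\rangle=L+2|r|^2+2\rho\,r\cdot(r-\hat r)+O(\chi\eta\kappa K).$$
The three main terms are $O(\kappa K)$ by (B.5) and (B.10), so multiplying by $1-\eta$ only changes the error term. By (B.8),
$$\langle Y,\hat S\rangle=2\langle\tilde B,Y\rangle+\langle Y,U\rangle+O(\eta L).$$
Insert these three estimates into $J(\hat S)\ge\langle H,\hat S\rangle-\Psi(H)$ and add $\rho|\hat r|^2$. We obtain
$$\rho|\hat r|^2+J(\hat S)\ge\kappa|r|^2+L+\rho|r-\hat r|^2+\langle Y,U\rangle-C\chi\eta\kappa K.\tag{B.12}$$
Comparing with (B.10),
$$\rho|r-\hat r|^2+\sup_{Y\in\mathcal Y}\langle Y,U\rangle\le C\chi\eta\kappa K.\tag{B.13}$$

### B.6 From the training set to the test error

The support function of an intersection of two norm balls is the infimal convolution of their support functions. Since $\Pi$ is bounded for $\|\cdot\|_\infty$, (B.13) gives a decomposition $U=U_1+U_2$ in $\mathcal H$ with
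$$\|U_1\|\le C\chi\kappa\sqrt{\eta K},\qquad\|U_2\|_*\le C\chi\eta^{-6}\kappa K/d .$$
Put $f_2=RN^{-1/2}\iota U_2$. By (B.11), (B.13), the bound $\|\mathsf G\|_{\rm op}\le2$, and (B.1),
$$\|f_2+\hat\ell\|_n\le\frac R{\sqrt n}\big(2\rho|r-\hat r|+|\mathsf XU_1|\big)\le\frac{CR}{\sqrt n}\,\chi\kappa\sqrt{\eta K}\le C\chi\sqrt{\eta\mathcal E}.$$
Lemma A.5(c) then gives
$$\|f_2+\hat\ell\|_{L^2}\le C\chi\sqrt{\eta\mathcal E}+C\chi\eta^{-7}\sqrt{\mathcal E K/d}\le C\chi\sqrt{\eta\mathcal E}.$$
The functions $f_2$ and $\hat\ell$ are orthogonal. Hence $\chi-1\le C\chi\sqrt\eta$, and so $\chi\le2$. By (A.2),
$$\hat f-\iota Q_{\lambda^\theta}=RN^{-1/2}\,\iota(2\tilde B+U_1)+(f_2+\hat\ell).$$
The first term has norm at most $CR\kappa\sqrt{K/N}\le C\sqrt{\mathcal En/N}\le C\eta^{20}\sqrt{\mathcal E}$. Therefore
$$\|\hat f-\iota Q_{\lambda^\theta}\|_{L^2}^2\le C\eta\mathcal E .$$

With (B.4), this gives $\|\hat f-f_{\lambda^\theta}\|_{L^2}^2\le C\eta\mathcal E$ and $\mathrm{MSE}=\theta^2|u|^2+O(\sqrt\eta\,\mathcal E)$. Since $\theta|u_k|=\min(a_k,\theta)$ and $\sqrt\eta=d^{-\delta/80}$, items 1 and 2 follow.

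Finally, (B.10) and (B.12) with $Y=0$ give $\rho|\hat r|^2+J(\hat S)=\kappa|r|^2+L+O(\eta\kappa K)$. By (B.13), $\rho|\hat r|^2=\rho|r|^2+O(\sqrt\eta\,\kappa K)$. Hence
$$\mathrm{Ent}=J(\hat S)=|r|^2+L+O(\sqrt\eta\,\kappa K),$$
and (B.5) gives item 3. ∎

## C Derivation of the Rates

We prove Corollary 3.2. Here $\kappa=1$ and $\theta=Z_\gamma k_n^{-\gamma}$, where $k_n=(n/n_1)^{1/\gamma}$.

**The case $\gamma>1/2$.** We have $n_1\asymp d^{2q-\beta}$. If $c_0<\gamma\varepsilon$, then $1\ll k_n\ll d_1$, and
$$\sum_k\min(a_k,\theta)^2=(1+o(1))\,Z_\gamma^2\,k_n^{1-2\gamma}\Big(1+\frac1{2\gamma-1}\Big).$$
This is the stated expression. It remains to check (3.1) and the size of the error in Theorem 3.1.

If $\gamma<1$, then $m\asymp k_n$, so $m\theta^2$ has the order of the main term. Condition (3.1) holds for some $\delta>0$ as soon as $c_0<\beta$ and $c_0(1/\gamma-1)<1-\beta$.

If $\gamma\ge1$, then $m\le1+|\lambda|_1/\theta=O((n/n_1)\log d)$. Take $\delta=\frac12\min(\beta,1-\beta)$ and $c_0<\min(\gamma\varepsilon,\delta/100)$. Then (3.1) holds. The error is $o(\theta^2)$, while the main term is at least $\theta^2$.

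**The case $\gamma<1/2$.** Now $a_{d_1}^2\sim(1-2\gamma)/d_1$ and $\theta\sim a_{d_1}/t$. Thus $m\asymp d_1$, $\ m\theta^2=O(1)$ and $n\asymp d^{2q-\beta+\varepsilon/2}$. Condition (3.1) holds for some $\delta>0$ because $\varepsilon/2<\beta<1-\varepsilon/2$. A Riemann sum gives
$$\sum_k\min(a_k,\theta)^2\to(1-2\gamma)\int_0^1\min(s^{-2\gamma},t^{-2})\,ds,$$
which is the stated limit. ∎

## D Necessary Sample Complexity

**Proof of Theorem 3.3.** Let $v_k=\lambda_k\mathbf 1\{na_k^2\le d^{p-1-\delta}\}$ and $s=\|Q_v\|_\infty/d$. We may assume $v\neq0$. By Lemmas A.4 and A.5(a) and Markov's inequality, w.h.p.
$$\frac{s^2nd}N\le C\Big(|v|_\infty^2+\frac1d\Big)\frac{nd}N\le C\eta^{40},\qquad|y|^2\le\frac n\eta,\qquad\mathsf G\succeq\tfrac12I_n,$$
and both $\|Q_v\|^2$ and $\langle f_\star,\iota Q_v\rangle_{L^2}$ equal $|v|^2+o(1)$. This event does not depend on $R$ or $T$. By (A.2),
$$\mathrm{MSE}\ge2\langle f_\star-\hat f,\iota Q_v\rangle_{L^2}-\|Q_v\|^2=|v|^2-\frac{2R}{\sqrt N}\langle\hat S,Q_v\rangle+o(1).$$
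It remains to show that $RN^{-1/2}\langle\hat S,Q_v\rangle\le o(1)$.

Suppose first that $R^2\le n/(\eta^2d)$. Since $\nu_\pm$ are probability measures, $\langle\hat S,Q_v\rangle\le2sd$. Hence $RN^{-1/2}\langle\hat S,Q_v\rangle\le2\eta^{-1}s\sqrt{nd/N}=o(1)$.

Suppose now that $R^2>n/(\eta^2d)$. The element $S=\sum_\mu(\mathsf G^{-1}y/R)_\mu\phi_\mu$ interpolates the data, and $\|S\|^2\le2n/(\eta R^2)\le2\eta d$. By optimality and Lemma A.3,
$$J(\hat S)\le J(S)\le J_0:=\frac{Cn}{\eta R^2}.$$
For $0<t\le s_0/s$, (A.3) and Lemma A.2(b) give $t\langle\hat S,Q_v\rangle\le J_0+Ct^2$. Choosing $t=\min(\sqrt{J_0},\,s_0/s)$, we obtain
$$\frac R{\sqrt N}\langle\hat S,Q_v\rangle\le\frac{CR}{\sqrt N}\big(\sqrt{J_0}+sJ_0\big)\le C\sqrt{\frac n{\eta N}}+Cs\sqrt{\frac{nd}N}=o(1).\qquad∎$$

**Kernel methods.** We recall the standard dimension argument used in Remark 3.2. For a kernel chosen independently of the teacher, the predictor lies in the span of $n$ functions that depend only on the inputs. By (A.5), the projection of $\iota Q_\lambda$ on this span has expected squared norm at most $n/N$. With Lemma A.4(a,d), this gives $\mathrm{MSE}\ge1-o(1)$ w.h.p. whenever $n=o(d^{2q})$.
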